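# HOW ACCURATELY CAN A CENSORED LIFETIME BE FORECAST?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lifetime models are fitted to records that are interval censored, grouped by subject, and collected under changing conditions, and the models are rarely correct. We ask how closely the likelihood of the best model in a class can be matched from such data. For the low-rank EXPIRE hazard class with $D$ parameters, the existing oracle inequality has a remainder of order $\sqrt{D/n}$. It requires bounded logits, features and cluster sizes, and interval probabilities bounded away from zero. We remove these conditions and obtain the remainder $C\omega\log(eM/\omega)$ with probability $1-\eta$. Here $M$ is the horizon, $C$ is an absolute constant, and $\omega$ is the fraction of records held by the $D+\lceil\log(1/\eta)\rceil$ largest clusters. With equal clusters this is a $D/n$ rate with one logarithm. The clusters need only be independent, and each may have its own distribution. The result holds for every hazard class of finite pseudo-dimension. A matching lower bound shows that it is minimax optimal jointly in dimension, horizon, confidence and cluster sizes. Our estimator is a mixture of survival curves, and leaving the class is necessary: interval censoring alone can hold every in-class estimator to the rate $\sqrt{D/n}$.

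## 1 INTRODUCTION

A fact that a language model states correctly today may cease to be true later. Anonymous (2026) treats its remaining lifetime as a censored survival time and forecasts it with a low-rank hazard model called EXPIRE. The main estimation result of that paper, its Theorem 4.2, bounds the likelihood risk of a penalized fit by the best penalized risk in the class, plus the optimization error, plus a term of order

$$\sqrt{D\log n/n}+\sqrt{\log(2/\eta)/n}. \tag{1.1}$$

Here $n$ counts independent subjects and $D$ counts parameters. The constants depend on the horizon, on a lower bound for all interval probabilities, and on upper bounds for logits, features, parameters and cluster sizes. These restrictions matter in the intended application. Stable facts have very small hazards, prominent subjects contribute many records, and calendar drift gives different subjects different distributions.

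Faster rates for logarithmic loss are known in several settings. Progressive mixtures are optimal in expectation for finite classes (Yang and Barron, 1999; Catoni, 2004), although they can have poor deviations (Audibert, 2007). Star estimators and corrected sequential predictors give high-probability bounds, which depend on norm bounds in regression models (Vijaykumar, 2021; van der Hoeven et al., 2023). Optimal deviations are known for well-specified dictionaries and finite alphabets (Mourtada, 2025; Compton et al., 2026; Louati, 2026). Wu et al. (2022) obtain regret $O(d\log^2 n)$ for binary classes of VC dimension $d$. Closest to our upper bound, Qian et al. (2024) obtain expected excess risk $O(d\log n/n)$ for logistic regression with no norm restrictions. These results concern identically distributed or exchangeable observations. For non-identical observations there are bounds in Hellinger-type losses with leading constants above one (Cohen and Le Pennec, 2011; Baraud et al., 2017), and bounds with leading constant one for fixed-design generalized linear models under boundedness (Rigollet, 2012). Rates for interval-censored regression typically assume a correct model and regular inspections (Huang, 1996; Yuan et al., 2025). None of these results gives a sharp rate for an unbounded, misspecified, nonconvex likelihood observed through heterogeneous clusters.

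Let $\omega_k$ be the fraction of all records that lie in the $k$ largest clusters. For a hazard class $\mathcal F$ of pseudo-dimension $d$, we construct a forecast $\hat p$ that satisfies, with probability at least $1-\eta$,

$$\mathcal R(\hat p)\le\inf_{f\in\mathcal F}\mathcal R(p_f)+C\,\omega_k\log\frac{eM}{\omega_k},\qquad k=d+\lceil\log(1/\eta)\rceil. \tag{1.2}$$

The EXPIRE class has $d\le 9D$, and equal clusters give $\omega_k=\min\{1,k/n\}$.

The main obstacle is the lack of exchangeability. A sequential predictor run on a subsample is accurate on the subjects it has not used. The risk, however, also involves fresh records from the subjects it has used, and their distributions may be unrelated to the rest. Uniform convergence covers all subjects, but it multiplies the complexity by the range of the loss and so costs a second logarithm. We therefore split the log likelihood ratio into a bounded part and a tail. The bounded part is controlled uniformly on all subjects. The tail is controlled only on unused subjects, which suffices after averaging over subsamples. We call the resulting estimator BLEND (*Bagged Likelihood Experts for Non-identical Data*).

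Our contributions are the following. First, we prove (1.2) assuming only independence between clusters. Second, we derive it from a general oracle inequality in terms of the growth function, valid for non-identically distributed coarsened observations. Third, we prove a matching lower bound for every profile of cluster sizes. Fourth, we show that no estimator confined to the class can improve the square-root rate in (1.1) in general, even under the original assumptions. The results are statistical, and we do not claim that BLEND is computationally efficient.

## 2 CENSORED LIFETIMES IN HETEROGENEOUS CLUSTERS

The remaining lifetime falls in one of the cells $\mathcal Y=\{1,\dots,M,\infty\}$, where $\infty$ means survival beyond month $M$. A record is a pair $W=(X,I)$. The covariate $X$ contains all information at the anchor date, including the age $A$ of the fact. The nonempty set $I\subseteq\mathcal Y$ lists the cells compatible with the observation. An interval $(L,R]$ gives $I=\{L+1,\dots,R\}$, and right censoring at month $c$ gives $I=\{c+1,\dots,M,\infty\}$.

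A *forecast* $p$ assigns a distribution $p[x]=p(\cdot\mid x)$ on $\mathcal Y$ to each covariate value. Its likelihood on a record is $p(W)=p(I\mid X)$. A hazard logit $f$ defines the forecast $p_f$ with survival function

$$S_f(u\mid x)=\prod_{h=1}^u\{1-\operatorname{sigm}f(x,h)\},\qquad \operatorname{sigm}(t)=(1+e^{-t})^{-1}.$$

Thus $p_f(W)$ is the likelihood in equation (3.4) of Anonymous (2026). The EXPIRE logit is

$$f(X,h)=\alpha_0+B_a(A+h)^\top\theta_r+B_c(\tau+h)^\top\xi_r+\beta^\top x^{\rm hist}+\tilde z^\top UV^\top B_s(h). \tag{2.1}$$

Here $r\le R_{\rm rel}$ is the relation, $\tau$ the anchor date, $x^{\rm hist}\in\mathbb R^{d_x}$ a history vector, and $\tilde z\in\mathbb R^{d_p}$ a representation. The fixed bases have dimensions $K_a,K_c,K_s$, and $U,V$ have $q$ columns. The number of parameters is

$$D=1+R_{\rm rel}(K_a+K_c)+d_x+q(d_p+K_s).$$

The data consist of $n$ independent clusters of sizes $N_1\ge\dots\ge N_n$. As in the original analysis, we condition on the sizes and treat preprocessing as fixed. Dependence within a cluster is arbitrary. Let $N=\sum_jN_j$ and $w_j=N_j/N$, and let $P_j$ be the law of a uniformly chosen record of cluster $j$. Writing $Ph=\int h\,dP$, define

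$$\mathcal R(p)=\sum_{j=1}^nw_jP_j(-\log p),\qquad \mathcal E(p)=\mathcal R(p)-\inf_{f\in\mathcal F}\mathcal R(p_f),\qquad \omega_k=\sum_{j\le\min(k,n)}w_j. \tag{2.2}$$

The risk $\mathcal R$ is the expectation of the record-average loss, which is the quantity controlled in the original proof. It equals $\mathbb E\{-\log p(W)\}$ when all records share one law. Fixed designs are included, since the $P_j$ are unrestricted.

The *pseudo-dimension* of $\mathcal F$ is the VC dimension of the sets $\{(x,h,t):f(x,h)\ge t\}$. For measurability, we suppose that every $f\in\mathcal F$ is a pointwise limit of a sequence from a countable subclass $\mathcal F_0$. This holds for (2.1) with any parameter set. Throughout, $C$ denotes an absolute constant that may change between occurrences.

## 3 BLEND: PATTERN EXPERTS AND BAGGED WEIGHTS

The estimator has one integer parameter $k\ge1$. Put $\omega=\omega_k$, $b=\lceil k/\omega\rceil$ and $m=6b$.

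We first discretize the class. Let $K=\lceil M(M+1)/\omega\rceil$, and obtain $p_f^\circ$ by rounding every hazard of $p_f$ down to a multiple of $1/K$. Define

$$g_f[x]=\frac{p_f^\circ[x]+\omega\operatorname{Unif}(\mathcal Y)}{1+\omega},\qquad\mathcal G=\{g_f:f\in\mathcal F_0\}. \tag{3.1}$$

We next reduce the clusters to $m$ independent records. Discard the $k$ largest clusters, and place cluster $j>k$ in bin $1+\lfloor(k/\omega)\sum_{k<i<j}w_i\rfloor$. Each such cluster has weight at most $\omega/k$, so each bin has weight at most $2\omega/k$. Independently in each of the bins $1,\dots,m$, some of which are empty, select its cluster $j$ with probability $kw_j/(2\omega)$ and draw one of that cluster's records uniformly. If no cluster is selected, use a fixed null record $(x_0,\mathcal Y)$, which has likelihood one under every forecast. Call the resulting records $Z_1,\dots,Z_m$, with covariates $X_1,\dots,X_m$.

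A *pattern* on a list of covariates is the list of distributions that some $g\in\mathcal G$ assigns to them. Draw two disjoint ordered $b$-subsets $S_1,S_2$ of $\{1,\dots,m\}$ uniformly. There is one expert for each pattern $v$ on $(X_j)_{j\in S_1\cup S_2}$. Its representative $g_v$ is the first member of $\mathcal G$, in a fixed enumeration, with that pattern.

At a covariate $x$, expert $v$ makes two independent proposals. Proposal $i\in\{1,2\}$ draws $l$ uniformly from $\{0,\dots,b\}$. It then draws uniformly among the patterns on $((X_j)_{j\in S_i},x)$ that agree with $v$ on the first $l$ indices of $S_i$, and returns the last entry. Let $\pi_v^i(\cdot\mid x)$ be its law. The expert outputs the common proposal if the two agree, and $g_v[x]$ otherwise. We measure its departures from $g_v$ by

$$e_v^i(x)=1-\pi_v^i(g_v[x]\mid x),\qquad e_{v,j}(x)=\frac12\sum_{i:\,j\notin S_i}e_v^i(x)\in[0,1]. \tag{3.2}$$

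The experts are weighted along independent uniform indices $J_1,\dots,J_b\in\{1,\dots,m\}$. The *state* at step $t$ is $\zeta=(S_1,S_2,t,J_1,\dots,J_{t-1})$. Its *unused set* $\mathcal U_\zeta$ consists of the indices outside $S_1\cup S_2\cup\{J_1,\dots,J_{t-1}\}$. Its weights are written $\nu_\zeta$ or $\nu_t$, and $\nu_1$ is uniform.

Given a state and a record $W=(x,I)$, draw $v\sim\nu_\zeta$, run expert $v$ at $x$, and let $\Gamma$ be the mass that the output assigns to $I$. Let $\bar\Gamma$ be the average of 15 independent copies of $\Gamma$. We write $\mathsf E$ for expectation over these draws. The forecast of the state is $p_\zeta(W)=\mathsf E\Gamma$.

Likelihood values $a,c>0$ are compared through

$$\Phi(a,c)=\frac{16(a-c)}{a+15c}\in\left(-\tfrac{16}{15},16\right).$$

Let $\kappa\le10^{-3}$ be the absolute constant of Lemma A.2, and put $\gamma=\kappa/8$. With $\Gamma$ taken at $W=Z_j$, define

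$$\phi_{\zeta,j}(a)=\begin{cases}1+\gamma\,\mathsf E\Phi(a,\bar\Gamma),&j\notin\mathcal U_\zeta,\\[2pt] 1+\gamma\left\{\frac78\mathsf E\Phi(a,\bar\Gamma)+\frac18\left(\frac a{\mathsf E\Gamma}-1\right)\right\},&j\in\mathcal U_\zeta.\end{cases} \tag{3.3}$$

This function is positive. With $j=J_t$, the update is

$$\nu_{t+1}(v)\propto\nu_t(v)\Big[\mathsf E\{\phi_{\zeta,j}(\Gamma)\mid v\}\,\exp\{-e_{v,j}(X_j)\}\Big]^{1/2}. \tag{3.4}$$

Let $\mathbb E_\zeta$ average over the indices and over a uniform $t\in\{1,\dots,b\}$. The law of $\zeta$ does not depend on the data.

**Algorithm 1** BLEND

Require: Clusters, hazard class $\mathcal F$, integer $k$.

1. Form $\mathcal G$ by (3.1), and draw $Z_1,\dots,Z_m$ from the bins.
2. For every state $\zeta$, build the experts and compute $\nu_\zeta$ by (3.4).
3. Form $\tilde p=\mathbb E_\zeta\,p_\zeta$.
4. Return $\hat p_k$, the expectation of $\tilde p$ over the draws in Step 1.

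All these averages are finite, so $\hat p_k$ is a deterministic function of the data.

Several ingredients come from earlier work. Averaging over $t$ is the progressive mixture rule, and uniform priors on patterns are exchangeable or transductive priors (Catoni, 2007; Qian et al., 2024). Running a noiseless learner on every pattern follows Hopkins et al. (2022). Voting across subsamples and bagging are used for classification by Hanneke (2016) and Larsen (2023). Bounded substitutes for log likelihood ratios underlie $\rho$-estimation (Baraud et al., 2017), and van der Hoeven et al. (2023) modify sequential updates to gain a quadratic margin. The distinction between used and unused records in (3.3), together with the penalty (3.2), is what lets us combine these ideas without exchangeability.

## 4 THEORETICAL PROPERTIES

We give the upper bound first, then the general inequality behind it, and then two lower bounds. All proofs are in Appendix A.

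**Theorem 4.1.** *Let $\mathcal F$ have pseudo-dimension at most $d$, let $k\ge\max(d,1)$, and let the clusters be independent. Then $\mathbb E\,\mathcal E(\hat p_k)\le C\omega_k\log(eM/\omega_k)$. For every $\eta\in(0,1)$, with probability at least $1-\eta$,*

$$\mathcal E(\hat p_k)\le C\left\{1+\frac{\log(1/\eta)}k\right\}\omega_k\log\frac{eM}{\omega_k}. \tag{4.1}$$

*For the class (2.1), with any parameter set and any features, one may take $d=9D$.*

The choice $k=d+\lceil\log(1/\eta)\rceil$ gives (1.2). Since $\omega_{ak}\le a\omega_k$ for positive integers $a$, the factor 9 affects only the constant. In particular, suppose cluster sizes are at most $B_{\rm cl}$, as in the original theorem. Then, with probability at least $1-\eta$,

$$\mathcal R(\hat p_k)\le\inf_{\vartheta\in\mathbb R^D}\mathcal R(p_{f_\vartheta})+C\epsilon\log\frac{eM}{\epsilon},\qquad\epsilon=\min\left\{1,\frac{B_{\rm cl}\{D+\log(1/\eta)\}}N\right\}.$$

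Up to logarithms, this remainder is the square of (1.1). The comparator carries no penalty and no norm constraint, and the horizon appears only inside the logarithm. Nothing is assumed about the censoring mechanism.

**Theorem 4.2.** *Let $Z_1,\dots,Z_m$, with $m=6b$, be independent records with arbitrary laws $Q_1,\dots,Q_m$. Let $H,\Lambda\ge1$. Suppose $\mathcal G$ is a countable class of forecasts with at most $e^H$ patterns on any $2m$ covariates, and that all its cell probabilities are at least $e^{-\Lambda}$. Then the forecast $\tilde p$ of Steps 2–3 satisfies, for every $g\in\mathcal G$,*

$$\mathbb E\exp\left[\frac1{C\Lambda}\left\{\sum_{j=1}^mQ_j\log\frac g{\tilde p}-CH\right\}\right]\le1.$$

The average excess risk is therefore $O(\{H+\Lambda\log(1/\eta)\}/m)$ with probability $1-\eta$. The range $\Lambda$ does not multiply the complexity $H$. For finite classes and identically distributed data, this order follows from van der Hoeven et al. (2023). Theorem 4.2 removes both restrictions.

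For the lower bound, consider (2.1) with unrestricted parameters. We let $x^{\rm hist}$ and $\tilde z$ range over unit cubes. We also suppose that, at some age $A$, the function $h\mapsto h$ on $\{1,\dots,M\}$ is a linear combination of $1$ and the entries of $B_a(A+h)$. A cubic spline basis covering these ages has this property.

**Theorem 4.3.** *In this setting, let $(d_0,M_0)$ be either of the following pairs.*

*(a) $(\lfloor d_x/3\rfloor,M)$, provided $d_x\ge3$.*

*(b) $(q\lfloor d_p/3\rfloor,1)$, provided $q,d_x\ge1$, $d_p\ge3$, and $B_s(1),\dots,B_s(M-1)$ span at least $q$ dimensions.*

*Fix any cluster sizes and any $\eta\in(0,1/4]$, and put $k=d_0+\lceil\log(1/\eta)\rceil$. For every estimator $\hat p$, possibly randomized, there are independent clusters of these sizes for which*

$$\mathbb P\left\{\mathcal E(\hat p)\ge\frac{\omega_k}{1024}\log\frac{eM_0}{\omega_k}\right\}>\eta.$$

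*If the sizes are equal, the clusters can be taken identically distributed.*

Part (a) matches (1.2) up to a constant whenever $d_x$ is a fixed fraction of $D$. Hence (1.2) cannot be improved as a function of dimension, horizon, confidence and weights. Part (b) gives a match when $qd_p$ is a fixed fraction of $D$ and $M$ is at most a fixed power of $1/\omega_k$.

With equal sizes, allowing a different distribution for each cluster thus changes the minimax risk by at most a constant factor. With unequal sizes, the usual effective sample size $1/\sum_jw_j^2$ does not determine the rate. For example, one cluster of size $\lceil\sqrt n\rceil$ among singletons leaves $\sum_jw_j^2\asymp1/n$, but gives $\omega_k\asymp n^{-1/2}$ for fixed $k$.

The next result explains why the estimator had to change.

**Theorem 4.4.** *For all $n\ge D_0\ge1$ there is a subclass of (2.1), with $M=2$ and logits linear in $\theta\in[-1,1]^{D_0}$ and bounded by one, that has the following property. For every estimator $\hat f$ with values in this subclass, there is a law of $n$ independent, identically distributed records under which*

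$$\mathbb P\left\{\mathcal E(p_{\hat f})\ge\frac1{200}\sqrt{D_0/n}\right\}\ge\frac14.$$

*Under this law the inspections are independent of the lifetime and separate all cells, and every cell has conditional probability at least $1/10$.*

The example satisfies the assumptions of the original theorem and has no rank constraint. With exact or right-censored observations, its negative log likelihood would be convex. Intervals of width two destroy that convexity.

Finally, when censoring is non-informative, likelihood accuracy gives accuracy of the survival curve.

**Corollary 4.5.** *Under $P=\sum_jw_jP_j$, suppose $I$ is the block containing the lifetime in a random partition of $\mathcal Y$ that is independent of the lifetime given $X$. Suppose that, given $X$, the partition refines $\{\{1,\dots,u\},\{u+1,\dots,\infty\}\}$ with probability at least $\rho>0$. Let $p^\star$ be the true forecast, with survival function $S^\star$, and let $\hat S$ be the survival function of $\hat p_k$ for $k$ as in (1.2). With probability at least $1-\eta$,*

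$$P\{\hat S(u\mid X)-S^\star(u\mid X)\}^2\le\frac1{2\rho}\left\{\inf_{f\in\mathcal F}\mathcal R(p_f)-\mathcal R(p^\star)+C\omega_k\log\frac{eM}{\omega_k}\right\}.$$

Proposition 4.5 and Corollary 4.7 of Anonymous (2026) bound calibration error and excess retrieval cost by multiples of $P|\hat S-S^\star|$. The square root of the last display therefore gives finite-sample rates for both.

## 5 CONCLUDING REMARKS

The minimax cost of competing with an unrestricted hazard class is $\omega_k\log(eM/\omega_k)$. Interval censoring, misspecification and heterogeneity between subjects do not raise this worst-case rate, provided the estimator may leave the class. Three limitations remain. BLEND enumerates patterns and subsamples, and its constants are large. Theorem 4.1 does not cover classes of infinite pseudo-dimension. The logarithm in Theorem 4.3 is obtained with unbounded parameters, and we do not determine whether it is needed when all radii are fixed.

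## APPENDIX

Appendix A.1 collects concentration and scalar inequalities, Appendix A.2 proves the upper bounds, and Appendix A.3 proves the lower bounds.

## A THEORETICAL DETAILS AND PROOFS

For random variables $F,G$ and $s>0$, write $F\preceq_sG$ if $\mathbb Ee^{(F-G)/s}\le1$. This is the exponential stochastic inequality of Koolen et al. (2016). We use the following properties.

- Two such relations can be added or chained, and their scales add, by Hölder's inequality.
- The scale may be increased, and relations of a common scale may be averaged over an index independent of the data, by Jensen's inequality.
- If $F\preceq_sG$, then $\mathbb E(F-G)\le0$ and $\mathbb P\{F>G+s\log(1/\eta)\}\le\eta$.

### A.1 SYMMETRIZATION AND THE COMPARISON FUNCTION

The first lemma is an offset symmetrization in the manner of Liang et al. (2015).

**Lemma A.1.** *Let $Z_j\sim Q_j$, $j\in\mathcal J$, be finitely many independent records. Let $\mathcal H$ be a countable, uniformly bounded class with at most $N_0$ restrictions to any $2|\mathcal J|$ records. For every $\theta>0$,*

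$$\sup_{h\in\mathcal H}\sum_{j\in\mathcal J}\big\{Q_j(h-\theta h^2)-(h+\theta h^2)(Z_j)\big\}\preceq_{1/\theta}\frac{\log N_0}\theta.$$

*Proof.* Let $Z_j'$ be independent copies, and write $h_j=h(Z_j)$ and $h_j'=h(Z_j')$. By Jensen's inequality, the expected exponential of $\theta$ times the left side is at most

$$\mathbb E\sup_h\exp\sum_j\{\theta(h_j'-h_j)-\theta^2(h_j^2+h_j'^2)\}.$$

Swapping $Z_j$ with $Z_j'$ preserves the joint law, so we may multiply each difference by an independent uniform sign. Given the records, bound the supremum by a sum over at most $N_0$ restrictions. Each term has expectation at most one, because $\cosh\{\theta(h_j'-h_j)\}\le\exp\{\theta^2(h_j^2+h_j'^2)\}$. □

Write $\log_+=\max(\log,0)$.

**Lemma A.2.** *There is an absolute constant $\kappa\in(0,10^{-3}]$ for which the following hold.*

*(i) If $\Gamma_0,\dots,\Gamma_{15}$ are positive, independent and identically distributed, then $\mathsf E\Phi(\Gamma_0,\frac1{15}\sum_{i=1}^{15}\Gamma_i)=0$.*

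*(ii) Both $\Phi$ and $\Phi/2-\kappa\Phi^2$ are convex in $c$.*

*(iii) For all $a,c>0$, $\ \log(a/c)\le\Phi(a,c)-\kappa\Phi(a,c)^2+2\log_+\{a/(1000c)\}$.*

*Proof.* Put $s=a+15c$ and $y=16a/s\in(0,16)$, so that $\Phi=\frac{16}{15}(y-1)$. In (i), $y=16\Gamma_0/\sum_{i=0}^{15}\Gamma_i$ has mean one by symmetry.

For (ii), differentiate in $s$ with $a$ fixed. This gives

$$\Phi''=\frac{32y}{15s^2}>0,\qquad(\Phi^2)''=\Big(\frac{16}{15}\Big)^2\frac{6y^2-4y}{s^2}\le52\,\Phi''.$$

Hence any $\kappa\le10^{-3}$ suffices.

For (iii), put $r=a/c$, so that $\Phi=\varphi(r):=16(r-1)/(r+15)$. Then

$$\frac d{dr}\{\varphi(r)-\log r\}=\frac{(r-1)(225-r)}{r(r+15)^2}.$$

The difference $\varphi-\log$ vanishes at 1. It decreases on $(0,1)$, increases on $(1,225)$, and decreases afterwards. Since $\varphi(10^6)>15>\log10^6$, it is positive on $(0,10^6]\setminus\{1\}$. The ratio $(\varphi-\log)/\varphi^2$ tends to $7/16$ at 1 and to infinity at 0. It therefore has a positive infimum on this set, and we let $\kappa$ be the smaller of that infimum and $10^{-3}$. This proves (iii) for $r\le10^6$. For $r>10^6$, we have $\varphi-\kappa\varphi^2\ge0$ and $2\log(r/1000)\ge\log r$. □

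### A.2 EXPERTS, WEIGHTS, AND THE ORACLE INEQUALITIES

Work under the conditions of Theorem 4.2 and fix $g\in\mathcal G$. Let $v^\star$ be its pattern on $S_1\cup S_2$, and let $\pi^\star(x)$ be the probability that expert $v^\star$ outputs $g[x]$. The next two lemmas hold for every fixed data set. Their expectations are over the indices alone.

**Lemma A.3.** $\ \mathbb E\sum_{j=1}^m\{-\log\pi^\star(X_j)+e_{v^\star,j}(X_j)\}\le30H.$

*Proof.* Put $\ell_j^i=-\log\pi^i_{v^\star}(g[X_j]\mid X_j)$. Append to $S_i$ a uniform index $j\notin S_i$, and condition on the resulting unordered set of $b+1$ indices. Their order is uniform.

Let $n_l$ count the patterns on these $b+1$ points that agree with $g$ on the first $l$. Then $n_0\le e^H$ and $n_{b+1}=1$. Given prefix length $l$, the probability of proposing $g[X_j]$ has the same law as $n_{l+1}/n_l$, as one sees by exchanging positions $l+1$ and $b+1$. Jensen's inequality and telescoping give

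$$\mathbb E\ell_j^i\le\frac1{b+1}\sum_{l=0}^b\mathbb E\log\frac{n_l}{n_{l+1}}\le\frac H{b+1}.$$

Hence $\ell_j=\sum_{i:j\notin S_i}\ell_j^i$ satisfies $\mathbb E\sum_j\ell_j\le2mH/b=12H$.

If $j\notin S_1\cup S_2$, the expert outputs $g[X_j]$ whenever both proposals equal it. If $j\in S_1$, then $g_{v^\star}[X_j]=g[X_j]$, so a correct second proposal suffices. The case $j\in S_2$ is symmetric. Using also $1-u\le-\log u$, we obtain

$$-\log\pi^\star(X_j)\le\ell_j,\qquad e_{v^\star,j}(X_j)\le\mathbf 1\{g_{v^\star}[X_j]\ne g[X_j]\}+\ell_j/2.$$

A pattern on all $m$ points that differs from $g$ in more than $s$ places agrees with $g$ on $S_1$ with probability at most $e^{-sb/m}=e^{-s/6}$. By a union bound over patterns, the expected number of disagreements between $g_{v^\star}$ and $g$ is at most

$$\int_0^\infty\min(1,e^{H-s/6})\,ds=6(H+1).$$

The total is at most $18H+6(H+1)\le30H$. □

Define $\bar e_{\zeta,j}=\sum_v\nu_\zeta(v)e_{v,j}$.

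**Lemma A.4.** $\ \mathbb E_\zeta\sum_{j=1}^m\big\{\log\phi_{\zeta,j}(g(Z_j))+\tfrac12\bar e_{\zeta,j}(X_j)\big\}\le42H.$

*Proof.* Lemma A.2(i) gives $\mathsf E\phi_{\zeta,j}(\Gamma)=1$ in both cases of (3.3). Apply the Cauchy-Schwarz inequality and $e^{-u}\le1-u/2$ on $[0,1]$. The normalizing sum in (3.4) is then at most

$$\{1-\bar e_{\zeta,j}(X_j)/2\}^{1/2}\le\exp\{-\bar e_{\zeta,j}(X_j)/4\}.$$

Positivity of $\phi_{\zeta,j}$ gives $\mathsf E\{\phi_{\zeta,j}(\Gamma)\mid v^\star\}\ge\pi^\star(X_j)\,\phi_{\zeta,j}(g(Z_j))$. Let $\zeta_t$ be the state at step $t$. Since $\nu_1(v^\star)\ge e^{-H}$ and $\nu_{b+1}(v^\star)\le1$, multiplying the updates yields

$$\sum_{t=1}^b\big\{\log\phi_{\zeta_t,J_t}(g(Z_{J_t}))+\tfrac12\bar e_{\zeta_t,J_t}(X_{J_t})\big\}\le2H+\sum_{t=1}^b\big\{-\log\pi^\star(X_{J_t})+e_{v^\star,J_t}(X_{J_t})\big\}.$$

The index $J_t$ is uniform and independent of $\zeta_t$. Take expectations, multiply by $m/b=6$, and apply Lemma A.3. □

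*Proof of Theorem 4.2.* For a state $\zeta$, define the following functions of a record $W$:

$$\mu_1=\mathsf E\Phi(g(W),\bar\Gamma),\qquad\mu_2=\mathsf E\{\Phi(g(W),\bar\Gamma)^2\},\qquad\Delta=\mu_1-\Phi(g(W),p_\zeta(W)),$$

$$r=g(W)/p_\zeta(W),\qquad\Theta=\log_+(r/500).$$

The convexity and range of $\Phi$ give $0\le\Delta\le18$. Every expert output is a value of some member of $\mathcal G$, so $p_\zeta\ge e^{-\Lambda}$ and $0\le\Theta\le\Lambda$. All these functions depend on the data only through $(Z_j)_{j\notin\mathcal U_\zeta}$.

*Step 1: splitting the likelihood ratio.* Write $\Phi-\kappa\Phi^2$ as the sum of the convex functions $\Phi/2$ and $\Phi/2-\kappa\Phi^2$. Jensen's inequality, applied first over $\zeta$ and then to the second summand over $\bar\Gamma$, gives

$$(\Phi-\kappa\Phi^2)(g,\tilde p)\le\mathbb E_\zeta(\Phi-\kappa\Phi^2)(g,p_\zeta)\le\mathbb E_\zeta(\mu_1-\kappa\mu_2-\Delta/2).$$

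A state uses at most $3b=m/2$ indices. By symmetry, each fixed $j$ is unused with probability at least $1/2$. Thus $\tilde p\ge\frac12\mathbb E_\zeta(p_\zeta\mid j\in\mathcal U_\zeta)$. Since $c\mapsto\log_+(a/c)$ is convex and non-increasing,

$$2\log_+\frac g{1000\tilde p}\le2\,\mathbb E_\zeta(\Theta\mid j\in\mathcal U_\zeta)\le4\,\mathbb E_\zeta[\mathbf 1\{j\in\mathcal U_\zeta\}\Theta].$$

Combine these bounds with Lemma A.2(iii), drop $-\Delta/2$ when $j$ is used, and integrate against $Q_j$. Summing over $j$ gives

$$\sum_jQ_j\log\frac g{\tilde p}\le\mathbb E_\zeta\Big[\sum_jQ_j(\mu_1-\kappa\mu_2)+\sum_{j\in\mathcal U_\zeta}Q_j(4\Theta-\Delta/2)\Big]. \tag{A.1}$$

In Steps 2 and 3 we fix $\zeta$ and replace these population terms by empirical ones.

*Step 2: unused records.* Condition on $(Z_j)_{j\notin\mathcal U_\zeta}$, which fixes $\Theta$ and $\Delta$. Apply Lemma A.1 to the single function $\Theta$ with $\theta=1/(2\Lambda)$, and to $-\Delta$ with $\theta=1/36$. With sums over $\mathcal U_\zeta$, this gives

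$$\tfrac12\sum Q_j\Theta\preceq_{2\Lambda}\tfrac32\sum\Theta(Z_j),\qquad-\tfrac32\sum Q_j\Delta\preceq_{36}-\tfrac12\sum\Delta(Z_j).$$

Multiply by $8$ and $1/3$ respectively, add, and remove the conditioning:

$$\sum_{j\in\mathcal U_\zeta}Q_j(4\Theta-\Delta/2)\preceq_{16\Lambda+12}\sum_{j\in\mathcal U_\zeta}(12\Theta-\Delta/6)(Z_j). \tag{A.2}$$

*Step 3: the bounded part on all records.* Define $\mu_1^\circ,\mu_2^\circ$ like $\mu_1,\mu_2$, but with each sampled expert $v$ forced to output $g_v[x]$. Consider the functions $h=\Phi-\kappa\Phi^2/2$ evaluated at

$$\Big(g(W),\ \tfrac1{15}\textstyle\sum_{i=1}^{15}g_i(W)\Big),\qquad g_1,\dots,g_{15}\in\mathcal G.$$

This class has at most $e^{15H}$ restrictions to any $2m$ records. Since $h^2\le2\Phi^2$ and $\gamma=\kappa/8$, we have

$$h-\gamma h^2\ge\Phi-\kappa\Phi^2,\qquad h+\gamma h^2\le\Phi-\kappa\Phi^2/4.$$

Apply Lemma A.1 with $\theta=\gamma$. The weights $\nu_\zeta$ do not depend on the evaluated record, so an average over 15 experts drawn from them is at most the supremum. Hence

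$$\sum_jQ_j(\mu_1^\circ-\kappa\mu_2^\circ)\preceq_{1/\gamma}\sum_j(\mu_1^\circ-\tfrac\kappa4\mu_2^\circ)(Z_j)+15H/\gamma. \tag{A.3}$$

We now restore the actual outputs. Expert $v$ departs from $g_v[x]$ only if both proposals do. Every $j$ lies outside at least one of $S_1,S_2$, so this event has probability at most $\min_ie_v^i(x)\le2e_{v,j}(x)$. For $0\le s\le\kappa$, the function $\Phi-s\Phi^2$ has oscillation at most 18. Coupling the 15 draws therefore gives, for every $j$ and at every record,

$$|(\mu_1-s\mu_2)-(\mu_1^\circ-s\mu_2^\circ)|\le18\cdot15\cdot2\,\bar e_{\zeta,j}=540\,\bar e_{\zeta,j}. \tag{A.4}$$

To bound the population value of this error, fix $i\in\{1,2\}$ and condition on $(Z_j)_{j\in S_i}$ only. The law $\pi_v^i$ depends on $v$ only through its restriction $u$ to $S_i$. Each $e_v^i$ thus belongs to the conditionally fixed class

$$\{x\mapsto1-\pi_u^i(g'[x]\mid x):\ u\text{ a pattern on }S_i,\ g'\in\mathcal G\}.$$

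This class takes values in $[0,1]$ and has at most $e^{2H}$ restrictions to any $2m$ points. Lemma A.1 with $\theta=1/2$ gives

$$\max_v\sum_{j\notin S_i}\{Q_je_v^i-3e_v^i(X_j)\}\preceq_48H.$$

Bound the $\nu_\zeta$-average by the maximum, and average over $i$:

$$\sum_jQ_j\bar e_{\zeta,j}\preceq_43\sum_j\bar e_{\zeta,j}(X_j)+8H. \tag{A.5}$$

Use (A.4) on both sides of (A.3), and then (A.5). Since $540\cdot3+540=2160$,

$$\sum_jQ_j(\mu_1-\kappa\mu_2)\preceq_C\sum_j\big\{(\mu_1-\tfrac\kappa4\mu_2)(Z_j)+2160\,\bar e_{\zeta,j}(X_j)\big\}+CH. \tag{A.6}$$

*Step 4: comparison with the update.* We claim that, at $W=Z_j$,

$$\mu_1-\tfrac\kappa4\mu_2+\mathbf 1\{j\in\mathcal U_\zeta\}(12\Theta-\Delta/6)\le\gamma^{-1}\log\phi_{\zeta,j}(g(Z_j)). \tag{A.7}$$

We use $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. If $j$ is used, then $\phi_{\zeta,j}(g(Z_j))=1+\gamma\mu_1$, and (A.7) follows from $\mu_1^2\le\mu_2$.

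If $j$ is unused, put

$$y=\mu_1-\Delta/8,\qquad\chi=r-1-\Phi(g,p_\zeta)=\frac{(r-1)^2}{r+15}.$$

The number $y$ is an average of values of $\Phi$, so $|y|\le16$. By (3.3),

$$\phi_{\zeta,j}(g(Z_j))=1+\gamma y+\gamma\chi/8\ge(1+\gamma y)(1+\gamma\chi/16).$$

Because $\Delta\le18$, we have $y^2\le2\mu_2+\Delta$. The first factor therefore satisfies

$$\gamma^{-1}\log(1+\gamma y)\ge\mu_1-2\gamma\mu_2-(\tfrac18+\gamma)\Delta\ge\mu_1-\tfrac\kappa4\mu_2-\Delta/6.$$

For the second factor, $s^{-1}\log(1+s\chi/16)$ is non-increasing in $s$, and $\gamma\le1/12$. Hence

$$\gamma^{-1}\log(1+\gamma\chi/16)\ge12\log(1+\chi/192)\ge12\Theta.$$

The last inequality is trivial for $r\le500$, and follows from $\chi\ge r/2$ otherwise. This proves (A.7).

Finally, add (A.2) and (A.6), average over $\zeta$, and insert the result in (A.1). By (A.7) and $2160\le1/(2\gamma)$,

$$\sum_jQ_j\log\frac g{\tilde p}\preceq_{C\Lambda}CH+\frac1\gamma\,\mathbb E_\zeta\sum_j\big\{\log\phi_{\zeta,j}(g(Z_j))+\tfrac12\bar e_{\zeta,j}(X_j)\big\}.$$

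Lemma A.4 bounds the last term by $42H/\gamma$ for every data set. □

The proof of the main theorem uses two published counting bounds. By Sauer (1972), a set class of VC dimension at most $k$ has at most $(es/k)^k$ traces on $s\ge k$ points. By Warren (1968), in the form given by Goldberg and Jerrum (1995), $s\ge D$ real polynomials of degree at most two in $D$ variables take at most $(16es/D)^D$ sign vectors in $\{-,0,+\}^s$.

*Proof of Theorem 4.1.* Coupling the monthly events shows that $p_f[x]$ and $p_f^\circ[x]$ differ in total variation by at most $M/K\le\omega/(M+1)$. Every nonempty $I$ has uniform mass at least $1/(M+1)$. Consequently,

$$g_f(W)\ge\frac{p_f(W)}{1+\omega},\qquad g_f(W)\ge e^{-\Lambda},\qquad\Lambda:=\log\frac{2(M+1)}\omega\le2\log\frac{eM}\omega.$$

Let $f\in\mathcal F$ be the pointwise limit of $f_i\in\mathcal F_0$. The losses $-\log g_{f_i}$ are bounded by $\Lambda$, and their upper limit is at most $-\log p_f+\omega$. The reverse Fatou lemma gives

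$$\inf_{g\in\mathcal G}\mathcal R(g)\le\inf_{f\in\mathcal F}\mathcal R(p_f)+\omega. \tag{A.8}$$

A pattern of $g_f$ on $2m$ covariates is determined by at most $2mMK$ comparisons $f(x,h)\ge\operatorname{logit}(i/K)$, with $1\le i<K$. We have $k\le m\le12k/\omega$ and $K\le3M^2/\omega$. By Sauer's bound, Theorem 4.2 applies with

$$H=k\log(72eM^3/\omega^2)\le6k\log(eM/\omega).$$

The bins contain disjoint sets of clusters, so $Z_1,\dots,Z_m$ are independent. For any bounded function $h$ that vanishes at the null record, their laws satisfy

$$\sum_{i=1}^mQ_ih=\frac k{2\omega}\sum_{j>k}w_jP_jh.$$

The discarded clusters have total weight $\omega$, and $\log(g/\tilde p)\le\Lambda$. For every $g\in\mathcal G$, Theorem 4.2 therefore gives

$$\mathcal R(\tilde p)-\mathcal R(g)\le\omega\Lambda+\frac{2\omega}k\sum_iQ_i\log\frac g{\tilde p}\preceq_{C\omega\Lambda/k}C\omega\log\frac{eM}\omega.$$

By convexity, $\mathcal R(\hat p_k)$ is at most the conditional expectation of $\mathcal R(\tilde p)$ given the clusters. Conditional Jensen's inequality then gives the same relation for $\hat p_k$. Since $\mathcal R(g)$ is deterministic, we may pass to its infimum and apply (A.8):

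$$\mathcal E(\hat p_k)\preceq_{C\omega\Lambda/k}C\omega\log(eM/\omega).$$

This yields both the expectation bound and (4.1).

For (2.1), each $f_\vartheta(x,h)-t$ is a polynomial of degree at most two in $\vartheta\in\mathbb R^D$. Shattering $9D$ triples would require $512^D\le(144e)^D$, which is false. So the pseudo-dimension is at most $9D$. □

*Proof of Corollary 4.5.* Condition on the training data. By the conditional independence, $\mathcal R(\hat p_k)-\mathcal R(p^\star)$ is the expected Kullback-Leibler divergence between the laws that $p^\star[X]$ and $\hat p_k[X]$ induce on the blocks of the partition. This divergence is always nonnegative. When the partition refines the split at $u$, Pinsker's inequality bounds it below by $2\{\hat S(u\mid X)-S^\star(u\mid X)\}^2$. Average over the partition and $X$, and apply Theorem 4.1. □

### A.3 MINIMAX AND IN-CLASS LOWER BOUNDS

The first proof hides rare exceptions that the sample is likely to miss. This principle appears in Ehrenfeucht et al. (1989) and, for logarithmic loss, in Mourtada (2025).

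*Proof of Theorem 4.3.* We first construct covariates $x_{l,s}$ for blocks $l\le d_0$ and positions $s\in[0,1]$. Each block has a default cell $y_l^0$ and a set $\mathcal Y_l$ of $M_0$ other cells. We require that, for any exceptions $(s_l,y_l)\in[0,1]\times\mathcal Y_l$, there are logits $f_t$ in the class such that, for every $l$,

$$-\log p_{f_t}(y_l\mid x_{l,s_l})\to0,\qquad\int_0^1-\log p_{f_t}(y_l^0\mid x_{l,s})\,ds\to0\qquad(t\to\infty). \tag{A.9}$$

The relation, age and anchor date are held fixed.

In case (a), place $(1,s,s^2)$ in the $l$-th triple of coordinates of $x^{\rm hist}$, with zeros elsewhere, and set $\tilde z=0$. Take $y_l^0=\infty$ and $\mathcal Y_l=\{1,\dots,M\}$. The class contains a logit with

$$f_t(x_{l,s},h)=t\{h-y_l+\tfrac12-t^4(s-s_l)^2\}.$$

The loss at the exception is at most $Me^{-t/2}$. So is the default loss when $t^4(s-s_l)^2\ge M$. The remaining positions have measure $O(t^{-2})$ and default loss $O(t)$. Thus (A.9) holds.

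In case (b), choose months $h_1,\dots,h_q<M$ with linearly independent $B_s(h_i)$, and choose $V$ so that $V^\top B_s(h_i)$ is the $i$-th unit vector. Index the blocks by $l=(i,i')$, with $i\le q$ and $i'\le\lfloor d_p/3\rfloor$. Put $h_i/M$ in the first coordinate of $x^{\rm hist}$ and $(1,s,s^2)$ in triple $i'$ of $\tilde z$, with zeros elsewhere. Choose $U$ so that the interaction at month $h_i$ equals $t\{1-t^4(s-s_l)^2\}$, and let the other terms sum to $t^6(h-h_i)$. At months $h\ne h_i$, the latter dominates the interaction, which is $O(t^5)$. The argument for (a) now gives (A.9) with $y_l^0=h_i+1$ and $\mathcal Y_l=\{h_i\}$.

We next specify the data. Fix $k'\le n$, put $\omega=\omega_{k'}$, and assign each cluster $j\le k'$ to a block. Let $a_l$ be the total weight assigned to block $l$. A background record has block $l$ with probability $a_l/\omega$, a uniform position $s$, and $I=\{y_l^0\}$. Every cluster consists of copies of a single record. For $j\le k'$, a fair coin makes this record either a background record or the exception $(x_{l,s_l},\{y_l\})$ of its block. For $j>k'$, it is a background record.

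By (A.9), the infimum of the risk over the class is zero. The background has total mass at least $1/2$. Hence

$$\mathcal E(\hat p)\ge\sum_l\frac{a_l}2\Big\{\frac{\epsilon_l}\omega-\log\hat p(y_l\mid x_{l,s_l})\Big\},\qquad\epsilon_l=\int_0^1\{1-\hat p(y_l^0\mid x_{l,s})\}\,ds. \tag{A.10}$$

Draw the exceptions independently and uniformly. Condition on coin outcomes for which exception $l$ is not sampled. Then $(s_l,y_l)$ is independent of $\hat p$, and the mean of $\hat p(y_l\mid x_{l,s_l})$ given $\hat p$ is at most $\epsilon_l/M_0$. Call block $l$ *missed* if its exception is not sampled and $\hat p(y_l\mid x_{l,s_l})\le4\epsilon_l/M_0$. By Markov's inequality, a block whose exception is not sampled is missed with probability at least $3/4$.

Put $L=\log(eM_0/\omega)\ge1$. For a missed block, the expression in braces in (A.10) is at least $L/16$. This is immediate if $\epsilon_l\ge\omega L/16$. Otherwise,

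$$\frac1{\hat p(y_l\mid x_{l,s_l})}\ge\frac{4M_0}{\omega L}\ge\frac{e^L}L\ge e^{L/2}.$$

We use two assignments. First take $k'=\min(d_0,n)$, with a separate block for each cluster. Each of these blocks is missed with probability at least $3/8$. The missed weight lies in $[0,\omega]$ and has mean at least $3\omega/8$, so it is at least $\omega/8$ with probability at least $2/7>\eta$. On that event, $\mathcal E(\hat p)\ge\omega L/256$.

Next put $k_1=\lfloor\log_2(1/\eta)\rfloor-1\ge1$ and $k'=\min(k_1,n)$, and assign all $k'$ clusters to one block. It is missed with probability at least $\frac34\,2^{-k_1}>\eta$. On that event, $\mathcal E(\hat p)\ge\omega L/32$.

Use the assignment corresponding to the larger of $d_0$ and $k_1$. Since $\lceil\log(1/\eta)\rceil\le k_1+2\le3k_1$, we have $k\le4\max(d_0,k_1)$, and so $\omega_k\le4\omega$. The function $u\log(eM_0/u)$ increases on $(0,1]$, and its ratio to $u$ decreases. Therefore $\omega_k\log(eM_0/\omega_k)\le4\omega L$. The claimed probability bound holds on average over the exceptions, and hence for some fixed choice of them.

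For equal sizes, instead draw each cluster's record from the mixture $\sum_jw_jP_j$ just constructed. The risk is unchanged. Exception $l$ is absent with probability $(1-a_l/2)^n\ge2^{-na_l}$. This lower bound equals $1/2$ in the first assignment and $2^{-k'}$ in the second, so the same argument applies. □

The last proof uses two nearly optimal points of a nonconvex class, as Lee et al. (1998) did for squared loss. Here the nonconvexity comes from censoring.

*Proof of Theorem 4.4.* Take $D_0$ equally likely relations and a fixed age. Let $K_a=1$, $B_a(A+1)=1$ and $B_a(A+2)=-1$, and set all parameters other than $\theta_r\in[-1,1]$ to zero. Relation $r$ then has logits $(\theta_r,-\theta_r)$, and its forecast probability of surviving both months is

$$\psi(\theta_r)=\operatorname{sigm}(\theta_r)\operatorname{sigm}(-\theta_r)=\frac1{2+2\cosh\theta_r}.$$

Put $\epsilon=\frac14\sqrt{D_0/n}\le\frac14$. For signs $\sigma_r\in\{-1,1\}$, let the true cell probabilities be

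$$\big(\tfrac12+\epsilon\sigma_r,\ \tfrac25-\epsilon\sigma_r,\ \tfrac1{10}\big).$$

Independently of everything else, inspect each fact once: at month 1 with probability $1/5$, and at month 2 otherwise. The two inspections together separate all three cells.

The risk within relation $r$ is

$$-\tfrac9{50}\log\psi(\theta_r)-\tfrac{18}{25}\log\{1-\psi(\theta_r)\}-\tfrac15\epsilon\sigma_r\theta_r.$$

The sum of the first two terms is minimized at $\psi=1/5$, that is, at $\theta_r=\pm\theta_0$ with $\theta_0=\operatorname{arcosh}(3/2)\in(0.96,1)$. If $\sigma_r\hat\theta_r\le0$, comparison with $\sigma_r\theta_0$ shows that the excess risk in relation $r$ is at least $\epsilon\theta_0/5$. The excess in every other relation is nonnegative.

Changing one sign affects only the month-1 inspections of that relation. The Kullback-Leibler divergence between the two sample laws is therefore

$$\frac n{5D_0}\cdot2\epsilon\log\frac{1+2\epsilon}{1-2\epsilon}\le\frac{16n\epsilon^2}{5D_0}=\frac15.$$

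By Pinsker's inequality, their total variation distance is below $1/3$. Under uniform random signs, each event $\{\sigma_r\hat\theta_r\le0\}$ thus has probability at least $1/3$. The fraction of relations on which it occurs is then at least $1/9$ with probability at least $1/4$. In that case,

$$\mathcal E(p_{\hat f})\ge\frac{\epsilon\theta_0}{45}\ge\frac1{200}\sqrt{D_0/n}.$$

Some fixed sign vector satisfies the same probability bound. □
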